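# SEPARATE LINEARIZATION AND STRONG REGULARITY OF LIPSCHITZIAN GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The semismooth Josephy–Newton method converges locally to BD-regular solutions of a generalized equation. The corresponding inverse function theorem requires CD-regularity, a condition on the convex hull of the B-differential. We show how the convex hull can be dispensed with. In finite dimensions, let the base mapping be locally Lipschitz-continuous and the field multifunction arbitrary. We prove that a solution is locally unique and Lipschitzian with respect to the right-hand side and to translations of the argument of the base mapping if and only if it is BD-regular, a sign condition on determinants holds, and every limiting linearization of the multifunction gives a locally injective equation. Neither term is assumed semismooth or directionally differentiable. The result follows from an inverse function theorem for sums of Lipschitzian mappings with separated variables.

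**Key words:** generalized equation, strong regularity, B-differential, BD-regularity, inverse function theorem, branched covering.

**AMS subject classifications.** 49J53, 49K40, 90C31, 30C65.

## 1 Introduction

This paper concerns stability of a solution $\bar u$ of the generalized equation (GE)

$$\Phi(u)+N(u)\ni 0, \tag{1.1}$$

where the base mapping $\Phi:\mathbb R^\nu\to\mathbb R^\nu$ is locally Lipschitz-continuous and $N$ is any multifunction from $\mathbb R^\nu$ to the subsets of $\mathbb R^\nu$. The main example is a variational inequality, for which $N=N_C$ is the normal cone map of a closed convex set $C$. We call $\bar u$ *strongly regular* if the GE with a small right-hand side $r$ has a unique solution near $\bar u$, and this solution is Lipschitz-continuous in $r$.

For smooth $\Phi$, Robinson's theorem [17] reduces strong regularity of (1.1) to that of

$$\Phi(\bar u)+J(u-\bar u)+N(u)\ni 0 \tag{1.2}$$

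with $J=\Phi'(\bar u)$. Izmailov, Kurennoy and Solodov [9] call $\bar u$ *BD-regular* if it is strongly regular for (1.2) whenever $J$ belongs to the B-differential $\partial_B\Phi(\bar u)$. They call it *CD-regular* if this holds for all $J$ in the convex hull of that set. For semismooth $\Phi$, they proved local superlinear convergence of the Josephy–Newton method under BD-regularity. Izmailov [8] then showed that CD-regularity implies strong regularity, uniting the theorems of Robinson and Clarke [5]; see also [4]. However, CD-regularity is not necessary for strong regularity, and BD-regularity is not sufficient.

Exact criteria can be stated through the strict graphical derivative of the whole sum $\Phi+N$; see [12] and [6, Theorem 2.7]. Criteria based on unconvexified limiting Jacobians are known for affine variational inequalities over polyhedra [18] and, with a condition on the topological index, for semismooth equations [7, 15]. Ma and Sun [13] used the index for smooth $\Phi$ and $C^2$-cone reducible sets. In these last results the mappings involved are directionally differentiable.

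We assume no such property. Theorem 4.1 characterizes Lipschitzian stability of the solution of

$$\Phi(u+s)+N(u)\ni r \tag{1.3}$$

with respect to $(s,r)$. It states that the two terms of the GE can be linearized one at a time, by limiting derivatives and without convex hulls. Linearizing $\Phi$ gives exactly BD-regularity, and linearizing $N$ gives ordinary equations. For a variational inequality, the parameter $s$ translates the feasible set.

The underlying fact is Theorem 3.1. A sum $P_1(x_1)+\dots+P_m(x_m)$ of Lipschitzian mappings is a local Lipschitz homeomorphism if and only if it remains one whenever all summands but one are replaced by elements of their B-differentials.

The proof is topological. A counterexample would produce a branched covering of $\mathbb R^n$ whose branch set is a product of two proper closed sets. Such a set may be very irregular, and branched coverings can have small branch sets with perfect monodromy groups (see [1]). We exclude both possibilities through the elementary equivalence

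$$P(x)+Q(y)=P(x')+Q(y')\iff P(x)-Q(y')=P(x')-Q(y), \tag{1.4}$$

which ties the sheets of $P+Q$ to those of $P-Q$.

Section 2 describes the branch set of a sum, Section 3 proves the inverse function theorem, and Section 4 applies it to GEs. Section 5 lists what remains open. The Appendix collects the facts about mappings of bounded length distortion (BLD) used throughout, and defines the terms *index*, *branch set* and *totally branched*.

All norms are Euclidean, and $\pi_C$ is the projector onto $C$. The set $\partial_B g(p)$ consists of all limits of Jacobians $g'(p^k)$ with $p^k\to p$. We call $g$ a *Lipschitz homeomorphism near $p$* if it maps a neighborhood of $p$ bijectively onto a neighborhood of $g(p)$, and both $g$ and its inverse are Lipschitz-continuous there. The Jacobians of such a mapping have uniformly bounded inverses, and their determinants have one sign, that of the local degree.

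## 2 Branching of sums with separated variables

Let $n=n_1+n_2$ with $n_1,n_2\ge1$. Let $P$ and $Q$ be Lipschitz-continuous mappings into $\mathbb R^n$ with $P(0)=Q(0)=0$, defined on open balls about the origin in $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, or on these whole spaces. For $p=(x,y)$ set

$$G_\lambda(p)=P(x)+\lambda Q(y),\qquad G=G_1,\qquad \tilde G=G_{-1}.$$

In this section $G$ is assumed to be $\kappa$-BLD. Comparing Jacobians shows that $\tilde G$ and the mappings

$$(x,y)\mapsto P(x)+\lambda Q(y/\lambda),\qquad \lambda>0, \tag{2.1}$$

are $\kappa$-BLD too. Each $G_\lambda$ with $\lambda\neq0$ is BLD, with a constant locally bounded in $\lambda$. By Lemma A.1(c), the index of $G_\lambda$ at a given point is the same for all $\lambda>0$.

Let $\Sigma_P(x)$ be the set of all limits of the unit vectors

$$\frac{P(x')-P(x'')}{\|P(x')-P(x'')\|},\qquad x',x''\to x,$$

and define $\Sigma_Q(y)$ likewise. These sets are symmetric about the origin, and the multifunctions $\Sigma_P$, $\Sigma_Q$ have closed graphs.

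**Proposition 2.1** *Let $P$ and $Q$ be bi-Lipschitz embeddings. Then $G$ and $\tilde G$ have the same branch set*

$$B=\{(x,y)\mid \Sigma_P(x)\cap\Sigma_Q(y)\ne\emptyset\}. \tag{2.2}$$

*Moreover, $B$ is a finite union of products $E_i\times F_i$ of relatively closed sets.*

**Proof.** Let $B$ be the branch set of $G$. Arbitrarily close to a point $(x,y)\in B$ there are two distinct points with the same image, so that $P(x')-P(x'')=Q(y'')-Q(y')\neq0$. Hence $\Sigma_P(x)$ meets $\Sigma_Q(y)$.

We claim that

$$\operatorname{dist}(\Sigma_P(x),\Sigma_Q(y))\ge\kappa^{-2}\qquad\forall\,(x,y)\notin B. \tag{2.3}$$

Take a product $D_1\times D_2$ of balls about $x$ and $y$ that misses $B$. For $x'\ne x''$ near $x$ and $y'\neq y''$ near $y$, put

$$\lambda=\|P(x')-P(x'')\|/\|Q(y')-Q(y'')\|.$$

The mapping (2.1) is locally injective on $D_1\times\lambda D_2$. The distance between $(x',\lambda y'')$ and $(x'',\lambda y')$ is comparable both to $\|x'-x''\|$ and to $\lambda\|y'-y''\|$, and is therefore $o(\min\{1,\lambda\})$. So Lemma A.1(b) applies to these two points and gives

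$$\|P(x')-P(x'')-\lambda(Q(y')-Q(y''))\|\ge\kappa^{-1}\|x'-x''\|\ge\kappa^{-2}\|P(x')-P(x'')\|.$$

This proves (2.3), and thus (2.2). Since $\Sigma_{-Q}=\Sigma_Q$, the same formula describes the branch set of $\tilde G$.

Cover the unit sphere by finitely many closed sets $T_i$ of diameter less than $\kappa^{-2}$. Let $E_i=\{x\mid\Sigma_P(x)\cap T_i\ne\emptyset\}$ and $F_i=\{y\mid\Sigma_Q(y)\cap T_i\neq\emptyset\}$. The products $E_i\times F_i$ cover $B$ by (2.2), and they lie in $B$ by (2.3). ∎

**Definition 2.1** A pair $(P,Q)$ defined on the whole spaces is a *model* if $G$ and $\tilde G$ are both totally branched along one set $B=E\times F$, where $E\subset\mathbb R^{n_1}$ and $F\subset\mathbb R^{n_2}$ are closed and contain the origin. We then write $Z=G(B)$, and denote by $d\ge2$ the number of sheets of the covering $G:\mathbb R^n\setminus B\to\mathbb R^n\setminus Z$.

If $(P,Q)$ is a model, so are $(Q,P)$ and $(P,-Q)$. Models arise by blowing up.

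**Proposition 2.2** *Suppose that near $b=(e,f)$ the branch sets of $G$ and $\tilde G$ coincide with a product $E\times F$ containing $b$, and that each of the two mappings has constant index on this set. Let $t_k\downarrow0$. Then, along a subsequence, the pairs*

$$P^k(x)=\frac{P(e+t_kx)-P(e)}{t_k},\qquad Q^k(y)=\frac{Q(f+t_ky)-Q(f)}{t_k}$$

*converge locally uniformly to a model. Its sets are the Painlevé–Kuratowski limits of $(E-e)/t_k$ and $(F-f)/t_k$, and its numbers of sheets are the indices of $G$ and $\tilde G$ at $b$.*

**Proof.** Pass to a subsequence along which the mappings and the sets converge. By (F3) of the Appendix and Lemma A.1(d), the limit $G^\infty$ is $\kappa$-BLD and its branch set is the product of the limit sets. At every point of that product its index is at least $d=i(b,G)$.

Lemma A.1(a) gives $\|G^\infty(p)\|\ge\|p\|/\kappa$ for all $p$. Hence $G^\infty$ is proper, and by continuity of the degree its degree is $\pm d$. By (F2), the indices in each fiber add up to $d$, so every branch point is alone in its fiber. The same argument applies to $\tilde G$. ∎

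## 3 The inverse function theorem

We shall show that in every model one of the sets $E$, $F$ is the whole space.

**Proposition 3.1** *In a model, the sets $\mathbb R^{n_1}\setminus E$ and $\mathbb R^{n_2}\setminus F$ cannot both have more than one component.*

**Proof.** Suppose they do. If $F$ contained an open ball $D$, then $B$ would separate $\mathbb R^{n_1}\times D$, contrary to (F2). Thus $F$ has empty interior, and so does $E$.

*Step 1: lifting a leaf.* Fix $y\notin F$. The mapping $G(\cdot,y)$ avoids $Z$ and has a simply connected domain. It therefore has a continuous lift $(h,j)$ through any prescribed point of the fiber over $G(x^0,y)$:

$$G(h(x),j(x))=G(x,y)\qquad\forall\,x\in\mathbb R^{n_1}. \tag{3.1}$$

By (F1), this lift is Lipschitz-continuous with constant $\kappa^2$.

By (1.4) we have $\tilde G(x,j(x))=\tilde G(h(x),y)$. Let $(\tilde h,\tilde\jmath)$ be the lift of $\tilde G(\cdot,y)$ through $\tilde G$ that takes the value $(x^0,j(x^0))$ at $h(x^0)$. Uniqueness of lifts gives $\tilde h\circ h=\mathrm{id}$, and symmetrically $h\circ\tilde h=\mathrm{id}$. So $h$ is a homeomorphism of $\mathbb R^{n_1}$, and its inverse also has Lipschitz constant $\kappa^2$.

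The mapping $h$ preserves orientation. To see this, let $y$ vary in a ball that misses $F$. Then $(h,j)$ is a locally bi-Lipschitz function of $(x,y)$. For almost all $(x,y)$ it is differentiable, $P$ is differentiable at $x$ and at $h$, and $Q$ is differentiable at $j$. Differentiating (3.1) in $x$ gives

$$\det[P'(x),Q'(j)]=\det[P'(h),Q'(j)]\,\det\frac{\partial h}{\partial x}.$$

The two bracketed matrices are Jacobians of $G$, so their determinants have the same nonzero sign by Lemma A.1(a). Hence $h$ preserves orientation for almost all $y$, and by continuity for all $y$.

*Step 2: the following implication holds:*

$$G(x^0,y)=G(x',y'),\ \ y\in F,\ \ x^0\notin E\ \Longrightarrow\ x^0\text{ and }x'\text{ lie in one component of }\mathbb R^{n_1}\setminus E. \tag{3.2}$$

Take $y^k\to y$ with $y^k\notin F$. Since $G$ is open, the fibers over $G(x^0,y^k)$ contain points converging to $(x',y')$. Apply Step 1 with these points and pass to a convergent subsequence. We obtain an orientation-preserving homeomorphism $h$ with $h(x^0)=x'$ that satisfies (3.1). For $x\in E$ the point $(x,y)$ is alone in its fiber, so $h$ is the identity on $E$.

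Such a homeomorphism preserves each component $O$ of $\mathbb R^{n_1}\setminus E$ (cf. [2]). Indeed, the mapping equal to $h$ on $O$ and to the identity elsewhere is continuous and proper. If the component $h(O)$ were different from $O$, this mapping would have degree $0$ at points of $O$ and degree $2$ at points of $h(O)$, which is impossible. This proves (3.2). The same implication holds with the two variables interchanged.

*Step 3: an angle that descends to the image.* Let $\alpha(x)$ equal $\operatorname{dist}(x,E)$ on one component of $\mathbb R^{n_1}\setminus E$ and $-\operatorname{dist}(x,E)$ elsewhere. Define $\beta(y)$ in the same way from $F$. The complex function $\theta(p)=\alpha(x)+\mathrm i\beta(y)$ vanishes exactly on $B$.

Let $p=(x,y)$ and $p'=(x',y')$ lie outside $B$ and in one fiber of $G$. By (3.2) and its counterpart, the polygonal path

$$\alpha(x)+\mathrm i\beta(y)\ \longrightarrow\ \alpha(x)+\mathrm i\beta(y')\ \longrightarrow\ \alpha(x')+\mathrm i\beta(y')$$

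avoids $0$. Let $\Delta(p,p')$ be the increment of the argument along it. For three points of one fiber, we claim that

$$\Delta(p,p')+\Delta(p',p'')=\Delta(p,p''). \tag{3.3}$$

The difference of the two sides is continuous and takes values in $2\pi\mathbb Z$. The space of such triples is a covering of the connected set $\mathbb R^n\setminus B$, so each of its components contains a triple with $y\in F$. For that triple, $\alpha(x)$, $\alpha(x')$ and $\alpha(x'')$ have the same nonzero sign by (3.2). All three paths then lie in one open half-plane, and (3.3) follows.

By (3.3), the expression

$$\frac{\theta(p)}{|\theta(p)|}\exp\Big(\frac{\mathrm i}{d}\sum_{p'\in G^{-1}(G(p))}\Delta(p,p')\Big)$$

depends only on $G(p)$. It defines a continuous mapping $\Theta$ from $\mathbb R^n\setminus Z$ to the unit circle, and $\Theta\circ G$ is homotopic to $\theta/|\theta|$.

Choose $x^\pm$ and $y^\pm$ with $\alpha(x^-)<0<\alpha(x^+)$ and $\beta(y^-)<0<\beta(y^+)$. The boundary $\sigma$ of the rectangle $[x^-,x^+]\times[y^-,y^+]$ misses $B$, and $\theta$ has winding number $\pm1$ on it. Hence $\Theta$ has winding number $\pm1$ on $G(\sigma)$. But by Lemma A.2 the homology class of $G(\sigma)$ is divisible by $d\ge2$, a contradiction. ∎

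The remaining case requires group actions.

**Definition 3.1** A *symmetry* of a model consists of two finite groups $\Gamma$, $\tilde\Gamma$ and a bijection $\gamma\mapsto\tilde\gamma$ between them. The groups act on $\mathbb R^n$ by homeomorphisms, freely outside $B$, and their orbits are the fibers of $G$ and $\tilde G$, respectively. The bijection satisfies

$$\gamma(x,y)=(x',y')\iff\tilde\gamma(x,y')=(x',y). \tag{3.4}$$

**Proposition 3.2** *Suppose that a model with $d\ge3$ and $E\neq\mathbb R^{n_1}$ has a symmetry. Then $\gamma\mapsto\tilde\gamma$ is a group homomorphism.*

**Proof.** Steps 1–3 replace the model by a more convenient one, keeping the groups and the bijection.

*Step 1: a supporting direction.* Fix $x\notin E$ and let $\rho(y)=\operatorname{dist}(G(x,y),Z)$. By (A.1), $\rho(y)\ge\operatorname{dist}(x,E)/\kappa>0$. Ekeland's variational principle gives $\hat y$ such that

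$$\rho(y)\ge\rho(\hat y)-\|y-\hat y\|/(2\kappa)\qquad\forall\,y.$$

Let $z=G(e,f)$, where $(e,f)\in B$, be a point of $Z$ nearest to $G(x,\hat y)$. Put $\ell=(G(x,\hat y)-z)/\rho(\hat y)$. Then

$$\langle\ell,z'-z\rangle\le\|z'-z\|^2/(2\rho(\hat y))\qquad\forall\,z'\in Z. \tag{3.5}$$

Since $\|G(x,y)-z\|\ge\rho(y)$, we also have

$$\langle\ell,Q(y)-Q(\hat y)\rangle\ge-\|y-\hat y\|/(2\kappa)-O(\|y-\hat y\|^2).$$

By (F1), for every $t>0$ there is $(\xi,\upsilon)$ of norm at most $\kappa t$ with $\tilde G(e+\xi,\hat y+\upsilon)=\tilde G(e,\hat y)+t\ell$. For this $\xi$,

$$\langle\ell,P(e+\xi)-P(e)\rangle\ge t/2-O(t^2). \tag{3.6}$$

Blow up at $(e,f)$ by Proposition 2.2. The symmetry passes to the limit, as follows. The group elements fix $(e,f)$ and have Lipschitz constant $\kappa^2$ by (F1), so their rescalings converge along a subsequence. The group laws, the invariance of $G$ and $\tilde G$, and both implications in (3.4) are identities between continuous mappings, and they persist. If $G^\infty(p)=G^\infty(p')$, then (F1) gives points $p^k\to p'$ lying in the fiber of $p$ for the rescaled mappings. Hence $p'$ is in the limiting orbit of $p$. Freeness follows because fibers outside the branch set have $d=|\Gamma|$ points. The same holds for $\tilde\Gamma$.

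From now on $(P,Q)$ denotes the limit model. Write $\varphi=\langle\ell,P\rangle$ and $\psi=\langle\ell,Q\rangle$. By (3.5), $\varphi\le0$ on $E$ and $\psi\le0$ on $F$. By (3.6), $\varphi(x^1)>0$ for some $x^1$.

*Step 2: $\psi\le0$ everywhere.* For $\lambda>0$ the set $G_\lambda(B)$ misses the open half-space $\{z\mid\langle\ell,z\rangle>0\}$. By Lemma A.3, the set

$$W=\{(x,y,\lambda)\mid\lambda>0,\ \varphi(x)+\lambda\psi(y)>0\}$$

is a $d$-sheeted covering of a convex set. It is therefore disconnected.

Suppose that $\psi(y^1)>0$ for some $y^1$, and take $(x,y,\lambda)\in W$. If $\varphi(x)>0$, decrease $\lambda$ until $y$ can be moved along a segment to $y^1$ within $W$. Then increase $\lambda$ until $x$ can be moved to $x^1$. If $\varphi(x)\le0$, then $\psi(y)>0$, and we make the same moves in the opposite order. Thus every point of $W$ is joined to $(x^1,y^1,1)$, a contradiction. (This is an elementary form of the join construction of Sebastiani and Thom [19].)

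*Step 3: a strict contact.* For a small $\varepsilon\in(0,1)$, deform the model through the pairs

$$\big(P(x)-t\varepsilon\|x\|\ell,\ \ Q(y)-t\varepsilon\|y\|\ell\big),\qquad t\in[0,1].$$

The corresponding sums and differences are $2\kappa$-BLD. By Lemma A.3 these pairs are models with the same $B$, and each group element continues uniquely in $t$. Outside $B$, each group relation and each implication in (3.4) says that two lifts of one path in $t$ coincide, so these relations persist. Distinct lifts stay distinct, so the actions remain free outside $B$ and transitive on fibers.

Renaming the model at $t=1$, we have

$$\varphi(x)\le-\varepsilon\|x\|\quad\forall\,x\in E,\qquad\quad -2\kappa\|y\|\le\psi(y)\le-\varepsilon\|y\|\quad\forall\,y. \tag{3.7}$$

*Step 4: the sheets over a half-space are determined by $x$.* The set $H=\{z\neq0\mid\langle\ell,z\rangle\ge0\}$ is contractible, and by (3.7) it misses $G_\lambda(B)$ for all $\lambda>0$. So the covering of Lemma A.3 is trivial over $H\times(0,\infty)$. In particular, $G^{-1}(H)$ consists of $d$ sheets, which $\Gamma$ permutes freely and transitively. Define

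$$\Omega=\{x\mid\varphi(x)<0\},\qquad K=\{x\mid\varphi(x)\ge0\},\qquad K_S=\{x\mid(x,0)\in S\}$$

for each sheet $S$. The sets $K_S$ partition $K\setminus\{0\}$ into relatively closed subsets. Moreover,

$$(x,y)\in S\ \Longrightarrow\ x\in K_S. \tag{3.8}$$

Indeed, if $y\neq0$, then $\varphi(x)>0$. We can then decrease $\lambda$, move $y$ to $0$ and restore $\lambda=1$, staying over $H\times(0,\infty)$ throughout.

Let $(x(t),y(t))$ be the lift to $S$ of the ray $t\ell$, $t>0$. Then $\varphi(x(t))\ge t$, and $x(t)\to0$ as $t\to0$. So each $K_S$ contains a path from $0$ to infinity. As $d\ge3$, this forces $n_1\ge2$.

*Step 5: the action of $\tilde\Gamma$ on $\Omega$ up to homotopy.* Let $f_\gamma(x)$ be the first component of $\tilde\gamma(x,0)$. By (3.4),

$$\tilde\gamma(x,0)=(x',y)\iff\gamma^{-1}(x',0)=(x,y).$$

Hence $f_\gamma$ is a homeomorphism of $\mathbb R^{n_1}$ fixing $0$, and $f_\gamma^{-1}(x')$ is the first component of $\gamma^{-1}(x',0)$. For these points, $\varphi(x')=\varphi(x)+\psi(y)\le\varphi(x)$. Together with (3.8), this gives

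$$f_\gamma(\Omega)\subset\Omega,\qquad f_\gamma^{-1}(K_S)\subset K_{\gamma^{-1}S}. \tag{3.9}$$

Fix $\gamma,\delta\in\Gamma$, and define $\eta\in\Gamma$ by $\tilde\eta=\tilde\gamma\tilde\delta$. We claim that $f_\eta$ and $f_\gamma\circ f_\delta$ are homotopic as mappings $\Omega\to\Omega$.

Put $\lambda_0=\varepsilon/(2\kappa)$. By Lemma A.3, $\tilde\gamma$ continues to a family $\tilde\gamma_\lambda$, $\lambda\in[\lambda_0,1]$, that preserves $G_{-\lambda}$ and hence the function $\varphi(x)-\lambda\psi(y)$. Since $\psi\le0$, the first component of $\tilde\gamma_\lambda(x,y)$ lies in $\Omega$ whenever $\varphi(x)-\lambda\psi(y)<0$.

For $x\in\Omega$ write $\tilde\delta(x,0)=(f_\delta(x),k(x))$, so that $\varphi(f_\delta(x))-\psi(k(x))=\varphi(x)<0$. Consider the first component of

$$\tilde\gamma_\lambda\big(f_\delta(x),\,t\,k(x)\big)$$

as $(\lambda,t)$ runs along the segments $(1,1)\to(\lambda_0,1)\to(\lambda_0,0)\to(1,0)$. Along this path, (3.7) gives $-\lambda\psi(tk(x))\le-\psi(k(x))$, so that component stays in $\Omega$. It starts at $f_\eta(x)$ and ends at $f_\gamma(f_\delta(x))$. This proves the claim.

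*Step 6: duality.* Let $\hat K=K\cup\{\infty\}$, a compact subset of the sphere $\mathbb R^{n_1}\cup\{\infty\}$ with complement $\Omega$. Alexander duality [20, Chapter 6] identifies the reduced homology group $\tilde H_{n_1-2}(\Omega)$ with the Čech cohomology group $\check H^1(\hat K)$. For a homeomorphism $f$ of $\mathbb R^{n_1}$ with $f(\Omega)\subset\Omega$, it carries $f_*$ to $\pm(f^{-1}|_{\hat K})^*$.

Let $c_S\in\check H^1(\hat K)$ be the class of the circle-valued function equal to

$$\exp\big(2\pi\mathrm i\,\|x\|/(1+\|x\|)\big)$$

on $K_S$ and to $1$ elsewhere. By (3.9), and linear interpolation of the exponents, $(f_\gamma^{-1})^*c_S=c_{\gamma S}$. Step 5 now yields

$$c_{\eta S}=\pm c_{\gamma\delta S}.$$

Suppose that $\eta S\ne\gamma\delta S$, and choose a third sheet $S'$. Consider a loop in $\hat K$ that goes from $0$ to $\infty$ in $K_{\eta S}$ and returns in $K_{S'}$. On this loop $c_{\eta S}$ has value $1$ and $c_{\gamma\delta S}$ has value $0$, a contradiction. Hence $\eta S=\gamma\delta S$, and so $\eta=\gamma\delta$. ∎

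**Proposition 3.3** *In every model, $E=\mathbb R^{n_1}$ or $F=\mathbb R^{n_2}$.*

**Proof.** Suppose that $O_1=\mathbb R^{n_1}\setminus E$ and $O_2=\mathbb R^{n_2}\setminus F$ are both nonempty. By Proposition 3.1 we may assume that $O_1$ is connected.

For each component $D$ of $O_2$, van Kampen's theorem shows that $(O_1\times\mathbb R^{n_2})\cup(\mathbb R^{n_1}\times D)$ is simply connected. These open sets cover $\mathbb R^n\setminus B$, and any two of them meet in the connected set $O_1\times\mathbb R^{n_2}$. So $\mathbb R^n\setminus B$ is simply connected.

Thus $G$ and $\tilde G$ are universal coverings outside $B$. Let $\Gamma$ and $\tilde\Gamma$ be their groups of deck transformations. By (A.1), these transformations extend continuously to $B$ as the identity. Lemma A.2 gives $H_1(\mathbb R^n\setminus Z)=0$. Therefore $\Gamma\cong\pi_1(\mathbb R^n\setminus Z)$ is a nontrivial perfect group. In particular, it is not commutative, and $d\ge3$.

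Let $\gamma\in\Gamma$, $(x,y)\notin B$ and $\gamma(x,y)=(x',y')$. By (1.4), the points $(x,y')$ and $(x',y)$ lie in one fiber of $\tilde G$. They are outside $B$, since otherwise both would equal $(x,y)$. So a unique $\tilde\gamma\in\tilde\Gamma$ takes the first to the second. This element is locally constant in $(x,y)$, and hence constant. The same construction for $(P,-Q)$ gives the inverse correspondence. We have obtained a symmetry.

By Proposition 3.2, the mapping $\gamma\mapsto\tilde\gamma$ is an isomorphism. Now apply that proposition to the model $(Q,P)$, which is allowed because $F\ne\mathbb R^{n_2}$. The groups are the same. For this model, (3.4) assigns to $\gamma$ the element taking $(x',y)$ to $(x,y')$, which is $\tilde\gamma^{-1}$. So $\gamma\mapsto\tilde\gamma^{-1}$ is a homomorphism as well. Then $\tilde\Gamma$, and with it $\Gamma$, is commutative, a contradiction. ∎

**Theorem 3.1** *Let $m\geq 2$ and $n=n_1+\dots+n_m$, and let $P_j:\mathbb R^{n_j}\to\mathbb R^n$ be Lipschitz-continuous near $0$. The mapping*

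$$(x_1,\dots,x_m)\mapsto P_1(x_1)+\dots+P_m(x_m)$$

*is a Lipschitz homeomorphism near $0$ if and only if the same is true of*

$$(x_1,\dots,x_m)\mapsto P_j(x_j)+\sum_{i\ne j}A_ix_i$$

*for every $j$ and all $A_i\in\partial_BP_i(0)$, $i\neq j$.*

**Proof.** First let $m=2$, and write $G(x,y)=P(x)+Q(y)$ with $P(0)=Q(0)=0$.

*Necessity.* Near $0$, the mapping $G$ is BLD and $P$, $Q$ are bi-Lipschitz. By (2.2), $\Sigma_P(0)\cap\Sigma_Q(0)=\emptyset$. Any $A\in\partial_BP(0)$ is injective, and the unit vectors in its range belong to $\Sigma_P(0)$. The mapping $Ax+Q(y)$ is BLD near $0$, because its Jacobians are limits of those of $G$. By (2.2) it is injective near $0$, and by Lemma A.1(b) it is a Lipschitz homeomorphism. The other linearizations are treated in the same way.

*Sufficiency.* For $A\in\partial_BP(0)$ and $A'\in\partial_BQ(0)$, the determinant $\det[A,A']$ is nonzero. Its sign is independent of $A'$ for fixed $A$, and independent of $A$ for fixed $A'$. So the sign is constant, and by compactness $G$ is BLD near $0$. The hypothesis also makes $P$ and $Q$ bi-Lipschitz near $0$. Let $B$ be the branch set of $G$.

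Consider the pairs $(A,y)$ such that $(\xi,y')\mapsto A\xi+Q(y')$ is a Lipschitz homeomorphism near $(0,y)$. They form an open set containing $\partial_BP(0)\times\{0\}$. Hence this set contains $(P'(x),y)$ whenever $(x,y)$ is near $0$ and $P$ is differentiable at $x$. For such a point, $G(x+\xi,y')$ differs from $P(x)+P'(x)\xi+Q(y')$ by $o(\|\xi\|)$, so $G$ has index $1$ at $(x,y)$. After shrinking the domain, we may thus assume that

$$(x,y)\in B\ \Longrightarrow\ \text{neither }P'(x)\text{ nor }Q'(y)\text{ exists}. \tag{3.10}$$

Suppose that $B\ne\emptyset$. We pass to points of least index, a classical device (cf. [3]). The index is upper semicontinuous, so the points of $B$ where that of $G$ is least form a relatively open set. Within this set, take the points where the index of $\tilde G$ is least. They form a nonempty relatively open subset of $B$ on which both indices are constant.

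By Proposition 2.1, this subset is covered by finitely many closed products contained in $B$. One of them, say $E\times F$, contains a nonempty relatively open part of it. Hence there are open balls $D_1$, $D_2$ such that

$$\emptyset\neq B\cap(D_1\times D_2)=(E\cap D_1)\times(F\cap D_2),$$

and both indices are constant on this set.

By (3.10) and Rademacher's theorem, $E\cap D_1$ and $F\cap D_2$ have measure zero. So some $e\in E\cap D_1$ lies on the boundary of an open ball disjoint from $E$. Choose $f\in F\cap D_2$ likewise. Blowing up at $(e,f)$ by Proposition 2.2, we obtain a model in which each of the two sets misses an open half-space. This contradicts Proposition 3.3. Thus $B=\emptyset$, and Lemma A.1(b) completes the case $m=2$.

For $m>2$, apply this case to $P_1$ and $P_2+\dots+P_m$. The B-differential of the latter is the product of those of its summands. It remains to apply the induction hypothesis to $(A_1x_1+P_2(x_2))+P_3(x_3)+\dots+P_m(x_m)$. ∎

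## 4 Strong regularity of generalized equations

Let $\bar u$ solve (1.1), and put $\bar v=-\Phi(\bar u)$.

**Definition 4.1** The solution $\bar u$ is *strongly regular under translations* if, for all $(s,r)$ close enough to $(0,0)$, the GE (1.3) has exactly one solution in some fixed neighborhood of $\bar u$, and this solution is Lipschitz-continuous in $(s,r)$.

This property implies strong regularity. For affine $\Phi$ the two coincide, since $s$ can be absorbed in $r$.

To linearize $N$ we use the derivative $\mathcal SN(\bar u,\bar v)$ of Gfrerer and Outrata [6]. It consists of all limits of tangent cones to the graph of $N$, taken at points that tend to $(\bar u,\bar v)$ and at which these cones are $\nu$-dimensional subspaces. We write each such limit as

$$\operatorname{rge}(X,Y)=\{(Xz,Yz)\mid z\in\mathbb R^\nu\},\qquad X,Y\in\mathbb R^{\nu\times\nu}.$$

Nothing below depends on the choice of the basis $(X,Y)$.

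**Theorem 4.1** *Let $\Phi$ be Lipschitz-continuous near a solution $\bar u$ of (1.1), and let $N$ be any multifunction. Then $\bar u$ is strongly regular under translations if and only if it is BD-regular and every $\operatorname{rge}(X,Y)\in\mathcal SN(\bar u,\bar v)$ satisfies the following conditions:*

(i) *$\det(JX+Y)$ has the same nonzero sign for all $J\in\partial_B\Phi(\bar u)$;*

(ii) *the mapping $z\mapsto\Phi(\bar u+Xz)+Yz$ is injective near $0$.*

*In this case, for $(s,r)$ close enough to $(0,0)$, the solution of (1.3) is Lipschitz-continuous in $r$ with any given constant larger than the maximum of $\|X(JX+Y)^{-1}\|$ over these $J$ and $(X,Y)$.*

**Proof.** We may assume that $\bar u=\bar v=0$. Suppose that $w\mapsto(u(w),v(w))$ is a bi-Lipschitz homeomorphism from a neighborhood of $0\in\mathbb R^\nu$ onto a neighborhood of $(0,0)$ in the graph of $N$, taking $0$ to $(0,0)$. We call it a chart. Define

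$$\Psi(x,w)=(x,\Phi(x))+(-u(w),v(w)).$$

Then $\Psi(x,w)=(s,r)$ means that $x=u(w)+s$ and $r-\Phi(u(w)+s)=v(w)$. Hence strong regularity under translations is equivalent to $\Psi$ being a Lipschitz homeomorphism near $0$. Replacing the first summand of $\Psi$ by an element of its B-differential amounts to replacing (1.1) by (1.2) with $J\in\partial_B\Phi(0)$.

Suppose that $\bar u$ is strongly regular under translations. Let $u(w)$ be the solution for $(s,r)=(0,w)$, and let $v(w)=w-\Phi(u(w))$. This is a chart, so Theorem 3.1 implies BD-regularity. We may therefore assume BD-regularity in both directions.

Fix $J_0\in\partial_B\Phi(0)$. Now let $u(w)$ be the local solution of $J_0u+N(u)\ni w$, and let $v(w)=w-J_0u(w)$. This is again a chart, and it exhibits the graph of $N$ locally as a nonsingular linear image of the graph of $u(\cdot)$. The graph of a Lipschitzian mapping on $\mathbb R^\nu$ has a $\nu$-dimensional subspace as its tangent cone exactly at points of differentiability [6, Lemma 3.2]. Thus

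$$\mathcal SN(0,0)=\{\operatorname{rge}(X,I-J_0X)\mid X\in\partial_Bu(0)\}.$$

By Theorem 3.1, it remains to show that (i) and (ii) together are equivalent to

$$\Psi_{X,Y}(x,z)=(x-Xz,\ \Phi(x)+Yz)$$

being a Lipschitz homeomorphism near $0$.

The Jacobian determinant of $\Psi_{X,Y}$ is $\det(\Phi'(x)X+Y)$. So this property implies (i), and restriction to $x=Xz$ gives (ii).

Conversely, (i) makes $\Psi_{X,Y}$ BLD near $0$. By (ii), the mappings

$$(x,z)\mapsto\big(x-Xz,\ \Phi(Xz+t(x-Xz))+Yz\big),\qquad t\in[0,1],$$

have no zero other than the origin in a common neighborhood of it. For $t=0$ the mapping is injective, so its degree is $\pm1$. Hence $\Psi_{X,Y}$ has index $1$ at $0$, and Lemma A.1(b) applies.

Finally, for almost all $(s,r)$, the mappings $\Phi$ and $u(\cdot)$ are differentiable at the components of $(x,w)=\Psi^{-1}(s,r)$. The derivative of the solution in $r$ is then $u'(w)(\Phi'(x)u'(w)+v'(w))^{-1}$. This gives the Lipschitz constant. ∎

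**Remark 4.1** Under CD-regularity, each matrix $JX+Y$ is nonsingular for all $J$ in the convex hull of $\partial_B\Phi(\bar u)$. Clarke's theorem applied to $\Psi_{X,Y}$ then gives (i) and (ii). So Theorem 4.1 contains the result of [8] that CD-regularity implies strong regularity.

The projector onto a general convex set need not be directionally differentiable, but Theorem 4.1 does not require this.

**Corollary 4.1** *Let $C$ be any closed convex set, let $\Phi$ be Lipschitz-continuous near a solution $\bar u$ of (1.1) with $N=N_C$, and put $\bar z=\bar u-\Phi(\bar u)$. Then $\bar u$ is strongly regular under translations if and only if it is BD-regular and conditions* (i) *and* (ii) *hold with $X=D$, $Y=I-D$ for every $D\in\partial_B\pi_C(\bar z)$.*

**Proof.** The graph of $N_C$ is parametrized by $z\mapsto(\pi_C(z),z-\pi_C(z))$. As in the preceding proof, this gives $\mathcal SN_C(\bar u,\bar v)=\{\operatorname{rge}(D,I-D)\mid D\in\partial_B\pi_C(\bar z)\}$. ∎

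Theorem 3.1 also has consequences for smooth $\Phi$. For variational inequalities over product sets, such as Nash equilibrium problems, the factors can be examined one at a time.

**Corollary 4.2** *In Corollary 4.1, let $\Phi$ be continuously differentiable and let $C=C_1\times\dots\times C_m$. Then $\bar u$ is strongly regular if and only if every mapping obtained from*

$$z\mapsto\Phi'(\bar u)\pi_C(z)+z-\pi_C(z)$$

*by replacing all but one of the projectors $\pi_{C_i}$ with matrices $D_i\in\partial_B\pi_{C_i}(\bar z_i)$ is a Lipschitz homeomorphism near $\bar z$.*

**Proof.** Strong regularity is unchanged by linearizing a smooth $\Phi$ [17]. It is therefore equivalent to the displayed normal map being a Lipschitz homeomorphism near $\bar z$. This map is a sum of functions of the separate blocks $z_i$, so Theorem 3.1 applies. ∎

**Example 4.1** Let $C=\mathbb R^2_+$, $\bar u=0$, and

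$$\Phi(u)=\big(u_1+\chi(\max\{0,\min\{u_1,u_2\}\}),\ \ u_2+\chi(\min\{0,\max\{u_1,u_2\}\})\big).$$

Here $\chi$ is nondecreasing and Lipschitz-continuous, $\chi(0)=0$, and $\chi'=2$ at points arbitrarily close to $0$ on both sides. The function $\chi$ need not be directionally differentiable.

All matrices in $\partial_B\Phi(0)$ are triangular with positive diagonal, so their principal minors are positive. This gives BD-regularity [17] and (i). The mapping $\Phi$ is the identity on the axes and takes each quadrant injectively into itself, which gives (ii). Thus $\bar u$ is strongly regular under translations. It is not CD-regular, since $\partial_B\Phi(0)$ contains $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$, whose average is singular.

**Remark 4.2** None of the three conditions in Theorem 4.1 can be omitted. Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega(u)=u^2/|u|$, $\omega(0)=0$. For $\Phi=\omega$ and $N=\{0\}$, only (ii) fails. For $\Phi=0$ and $N=\{\omega\}$, only BD-regularity fails. For $C=\mathbb R\times\{0\}$ and

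$$\Phi(u)=\big(u_1-2\max\{-|u_2|,\min\{u_1,|u_2|\}\},\ 0\big),$$

only (i) fails. In the last example $\bar u=0$ is strongly regular. So our conditions are sufficient, but not necessary, for strong regularity without translations.

## 5 Concluding Remarks

BD-regularity, the hypothesis used for convergence of the semismooth Josephy–Newton method, is one part of an exact criterion for strong regularity under translations. The other part is obtained by linearizing the multifunction. Neither part needs convex hulls or directional derivatives.

Condition (ii) is still an injectivity condition for a Lipschitzian equation. This cannot be avoided, as the case $N=\{0\}$ shows. It can be checked by a different argument for each subspace, for example by the theorems of [5] or [11]. We do not know whether it is enough to require (ii) for a single element of $\mathcal SN(\bar u,\bar v)$.

## 6 Appendix

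Let $D\subset\mathbb R^n$, $n\ge2$, be a domain. A locally Lipschitz-continuous mapping $g:D\to\mathbb R^n$ is *$\kappa$-BLD* if, almost everywhere, $\|g'\|\le\kappa$, $\|(g')^{-1}\|\le\kappa$, and $\det g'$ has one fixed sign. The *branch set* of $g$ consists of the points near which $g$ is not injective. We use the following known facts, after a reflection if the sign is negative.

**(F1)** The mapping $g$ is open, has discrete fibers, and changes the length of every path by a factor between $1/\kappa$ and $\kappa$ [14, Theorem 2.16]. If $D$ contains the closed ball of radius $\kappa r$ about $p$, then every path of length at most $r$ starting at $g(p)$ has a lift starting at $p$. This follows from the existence of maximal lifts [16, Section II.3] and the length bound.

**(F2)** The *index* $i(p,g)$, the absolute value of the local degree at $p$, is a positive integer. It is upper semicontinuous in $p$, and it equals $1$ exactly outside the branch set. Up to the fixed sign, the degree of $g$ at a point is the sum of the indices of its preimages. The branch set has empty interior and separates no subdomain of $D$. See [16, Section I.4].

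**(F3)** A locally uniform limit of $\kappa$-BLD mappings is $\kappa$-BLD [14, Theorem 4.7].

Part (b) of the next lemma goes back to John [10]. The arguments behind (c) and (d) appear in Kovalev and Onninen [11], who credit Kirchheim–Székelyhidi and Väisälä.

**Lemma A.1** *Let $g$ be $\kappa$-BLD.*

(a) *For each $p$, the inequality $\|g(p')-g(p)\|\ge\|p'-p\|/\kappa$ holds for all $p'$ near $p$. It holds for all $p'$ if $D=\mathbb R^n$ and $p$ is alone in its fiber.*

(b) *If $g$ is defined and locally injective on the open ball of radius $\kappa^2r$ about $p$, then $\|g(p')-g(p'')\|\ge\|p'-p''\|/\kappa$ on the open ball of radius $r$ about $p$.*

(c) *If $\hat g$ is BLD and $\hat g-g$ has a Lipschitz constant less than $1/\kappa$, then $g$ and $\hat g$ have the same index at every point.*

(d) *Let $\kappa$-BLD mappings $g^k$ converge to $g$ locally uniformly. Then $i(p,g)\ge\limsup_k i(p^k,g^k)$ whenever $p^k\to p$. The branch sets of $g^k$ converge to that of $g$ in the Painlevé–Kuratowski sense.*

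**Proof.** (a) Lift the segment from $g(p')$ to $g(p)$, starting at $p'$. The lift ends in the fiber of $p$, at a distance from $p'$ of at most $\kappa\|g(p')-g(p)\|$. Under either hypothesis its endpoint is $p$.

(b) Segments from $g(p)$ of length less than $\kappa r$ lift uniquely, and the lifts depend continuously on the segment. They define a right inverse $\tau$ of $g$ on the open ball of radius $\kappa r$ about $g(p)$. By (F1), $\tau$ has Lipschitz constant $\kappa$. By uniqueness of lifts, $\tau\circ g$ is the identity on the ball of radius $r$ about $p$.

(c) By (a), the linear homotopy from $g-g(p)$ to $\hat g-\hat g(p)$ has no zeros in a punctured neighborhood of $p$.

(d) The inequality follows from (F2) and continuity of the degree. It shows that limits of branch points are branch points. Conversely, if a ball about $p$ contains no branch point of $g^k$ for infinitely many $k$, then (b) passes to the limit and $g$ is injective near $p$. ∎

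A BLD mapping $g:\mathbb R^n\to\mathbb R^n$ with $g(0)=0$ is *totally branched along $B$* if $B$ is its branch set, $0\in B$, and every point of $B$ is alone in its fiber. By Lemma A.1(a),

$$\|g(p)-g(b)\|\ge\|p-b\|/\kappa\qquad\forall\,p\in\mathbb R^n,\ b\in B. \tag{A.1}$$

Hence $g$ is proper and maps $B$ homeomorphically onto the closed set $Z=g(B)$. It restricts to a covering of connected sets $\mathbb R^n\setminus B\to\mathbb R^n\setminus Z$ with $d=i(0,g)\ge2$ sheets.

**Lemma A.2** *For a totally branched $g$, the homomorphism $g_*:H_1(\mathbb R^n\setminus B)\to H_1(\mathbb R^n\setminus Z)$ of integral homology groups is $d$ times an isomorphism.*

**Proof.** Use Čech cohomology with compact supports. Since $H_c^j(\mathbb R^n)=0$ for $j<n$, the coboundary $H^{n-2}_c(B)\to H_c^{n-1}(\mathbb R^n\setminus B)$ is an isomorphism, and the same holds for $Z$. As $g$ maps $B$ homeomorphically onto $Z$, naturality shows that

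$$g^*:H_c^{n-1}(\mathbb R^n\setminus Z)\to H_c^{n-1}(\mathbb R^n\setminus B)$$

is an isomorphism. Poincaré duality turns it into an isomorphism $g^!:H_1(\mathbb R^n\setminus Z)\to H_1(\mathbb R^n\setminus B)$. Because $g$ has degree $\pm d$, we have $g_*g^!=\pm d$. ∎

**Lemma A.3** *Let $g_t:\mathbb R^n\to\mathbb R^n$, with $t$ in an interval $T$, be BLD mappings with locally bounded constants and $g_t(0)=0$. Suppose that the Lipschitz constant of $g_{t'}-g_t$ tends to $0$ as $t'\to t$, and that some $g_{t_0}$ is totally branched along $B$ with $d$ sheets. Then so is every $g_t$, and $(p,t)\mapsto(g_t(p),t)$ is a $d$-sheeted covering*

$$(\mathbb R^n\setminus B)\times T\to\{(z,t)\mid z\notin g_t(B)\}.$$

*Every continuous $\gamma$ with $g_{t_0}\circ\gamma=g_{t_0}$ continues uniquely to a jointly continuous family $\gamma_t$ with $g_t\circ\gamma_t=g_t$.*

**Proof.** If $g_t$ is totally branched along $B$, then Lemma A.1(c) and (A.1) show that so is $g_{t'}$ for $t'$ near $t$, with the same indices. The admissible step is locally uniform, so the first assertion follows.

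The displayed mapping is proper by (A.1), open by (F1), and locally injective by Lemma A.1(b). It is therefore a covering. Homotopy lifting gives $\gamma_t$ outside $B$. Extend it to $B$ as the identity. The extension is jointly continuous, because (A.1) gives $\|\gamma_t(p)-b\|\le\kappa^2\|p-b\|$ for $b\in B$, with $\kappa$ locally uniform in $t$. ∎
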